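# Risk-Aware Reinforcement Learning with Small Simulator Batches and the Exact Gain from Pooling Across States

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware reinforcement learning (RL) with a weak simulator draws $m$ next states at each of $T$ visited states and fits one function to the resulting risk estimates. We ask how much accuracy can be gained by pooling these batches. For the conditional value-at-risk (CVaR), when the risk is known to be the same at all $T$ states, we show that the minimax error is
$$\Theta\big(m^{-1/2}L^{-3/2}\big),\qquad L=\min\{m,\log(eT)\}.$$
As $T\to\infty$ this is $\Theta(m^{-2})$, whereas averaging any fixed per-batch estimate leaves an error of $\Omega(m^{-1})$. Over all law-invariant coherent risk measures with bounded dual densities, the worst-case rate is $\Theta(m^{-1/2}L^{-1/2})$. We convert these rates into regret bounds for general Bellman-complete function classes. For nested CVaR with fixed horizon and class size, and $m\le T$, the minimax regret is $\Theta(Tm^{-1/2}L^{-3/2})$.

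## 1 Introduction

Function approximation lets an RL agent combine observations from states that it sees only once. In risk-neutral RL, each sampled transition gives an unbiased Bellman target, and regression averages out the noise. A coherent risk measure is usually non-linear in the transition law, so this argument fails.

Lam et al. (2023) address the difficulty with a *weak simulator*. Their algorithm, RA-UCB, draws $m$ next states at every visited state-action pair, computes an empirical risk, and regresses on the results. Their regret bound contains the estimation error of one batch, multiplied by the number of episodes $T$. For CVaR this error has order $m^{-1/2}$, however many batches enter the regression.

*Can many small batches, drawn at different states, replace a large one?* The simplest case is that of a constant function class: the $T$ transition laws may differ, but their risks are equal. Two challenges arise. First, a lower bound on bias does not answer the question, because an algorithm need not average risk estimates. Indeed, we show that averaging is suboptimal. Second, the usual moment-matching constructions control only the average value of a functional. Here every law in a hard instance must have exactly the same risk.

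Our contributions are the following.

- We determine the pooled estimation error, up to constants and for all $m$ and $T$, for CVaR and every other finite mixture of CVaRs except the expectation (Theorem 1).
- We determine the worst-case error over coherent risk measures with bounded dual densities. It is larger by a factor of order $L$ (Theorem 2).
- We give an RL algorithm, RA-Duel, that replaces regression by pairwise tests, and prove regret bounds that match in $m$ and $T$ (Theorems 3 and 4). For CVaR, $O(\sqrt T)$ regret is possible exactly when $m=\Omega(T/\log^3T)$.

### 1.1 Related Work

Nested risk objectives for MDPs were developed by Ruszczyński (2010). For nested CVaR, Du et al. (2023) and Chen et al. (2024) obtain $\sqrt T$ regret without a simulator, using tabular or modeled transitions. We model only the value functions. Köse & Ruszczyński (2021) and Ruszczyński & Zhang (2026) use small batches and redefine the objective as the expected empirical risk. The latter paper obtains $\sqrt T$ regret for that objective, which can differ from CVaR by order $m^{-1/2}$ (Levy et al., 2020). We keep the original objective.

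Corollary 1 of Lam et al. (2023) states that a logarithmic batch size suffices for CVaR. Its derivation, in their Appendix D.5, places a factor $\epsilon^{-2}$ inside a logarithm when solving for $m$. We do not use their regret analysis.

Our estimation problem is of the type introduced by Neyman & Scott (1948). CVaR is not elicitable from one observation (Gneiting, 2011). Casalaina-Martin et al. (2017) study elicitation from $m$ observations and show that it fails when mixtures from two level sets coincide. We determine how far apart such level sets can be, and what happens for finite $T$.

Polynomial approximation and moment matching are standard tools for non-smooth functionals (Lepski et al., 1999; Cai & Low, 2011). Rates of the form $(mL)^{-1/2}$ occur in learning populations of coins (Tian et al., 2017; Vinayak et al., 2019). The closest precedent for the exponent $3/2$ is Carpentier et al. (2021), who estimate the smallest of many Gaussian means by inverting Chebyshev tests. Klivans & Servedio (2008) use the same endpoint effect for intersections of halfspaces. We bring this effect to CVaR through a random dual variable, and use convexity to avoid additional logarithmic factors.

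## 2 Coherent Risk Measures

We maximize rewards. For a law $P$ on $[0,1]$ with distribution function $F_P$, let $G_P(b)=\mathbb E_P(b-X)_+=\int_0^bF_P$. For $a\in(0,1]$,
$$\mathrm{CVaR}_a(P)=\max_{b\in[0,1]}\{b-G_P(b)/a\}.$$
For other bounded laws, the maximum is over $b\in\mathbb R$. Fix $\kappa>1$, and let $\mathcal R_\kappa$ consist of the functionals
$$\rho=\inf_{\nu\in\mathcal N}\int \mathrm{CVaR}_a\,\nu(da),$$
where $\mathcal N$ is a nonempty set of probability measures on $(0,1]$ with $\int a^{-1}\nu(da)\le\kappa$. By the representation of Kusuoka (2001), these are the law-invariant coherent risk measures with dual densities at most $\kappa$. We call $\rho\in\mathcal R_\kappa$ a *finite mixture* if $\rho=\sum_{i=1}^k\nu_i\mathrm{CVaR}_{a_i}$ with all $\nu_i>0$.

We use three consequences of these formulas.

1. We have $\rho(P)=\Phi(G_P)$, where $\Phi(G)=\inf_\nu\int\max_b\{b-G(b)/a\}\,\nu(da)$ is $\kappa$-Lipschitz on $C[0,1]$.
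2. If $U\ge0$, then $\rho(X+U)\le\rho(X)+\kappa\,\mathbb EU$.
3. The finite mixtures are exactly the functionals
$$\rho(P)=\int_0^1g(1-F_P(b))\,db,\tag{1}$$
where $g$ is convex and piecewise linear with slopes in $[0,\kappa]$, $g(0)=0$ and $g(1)=1$. The correspondence is $g(u)=\sum_i\nu_i(u-1+a_i)_+/a_i$.

Constants in statements about a finite mixture may depend on that mixture. In statements about all of $\mathcal R_\kappa$, they depend only on $\kappa$. We set $\gamma=3/2$ in the first case and $\gamma=1/2$ in the second.

## 3 Problem Setting

### 3.1 Pooled Risk Estimation

Unknown laws $P_1,\dots,P_T$ on $[0,1]$ satisfy $\rho(P_1)=\dots=\rho(P_T)=\theta$. We observe $m$ samples from each, all independent. Let $\mathcal E_\rho(m,T)$ be the infimum of all $\epsilon$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|>\epsilon)\le1/4$ on every such instance.

### 3.2 Episodic MDP and Regret

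We use the model of Lam et al. (2023). It has horizon $H$, finitely many actions, unknown deterministic rewards $r_h\in[0,1]$, and unknown transitions $\mathbb P_h$. Write $z=(x,a)$, $V_f(x)=\max_af(x,a)$, and
$$(\mathbb T_hf)(z)=r_h(z)+\rho\big(V_f(x')\big),\qquad x'\sim\mathbb P_h(\cdot\mid z).$$
The optimal values satisfy $Q_h^\star=\mathbb T_hQ_{h+1}^\star$ and $V_h^\star=V_{Q_h^\star}$. A deterministic policy has value $V_h^\pi(x)=r_h(x,\pi_h(x))+\rho(V_{h+1}^\pi(x'))$. All values vanish at step $H+1$. The environment chooses the initial states $x_1^t$, and the regret is
$$\mathfrak R_T=\sum_{t=1}^T\big[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big].$$

### 3.3 Batch Simulator

At each visited pair $z_h^t$, the agent receives its reward and $m$ independent next states. It moves to the first of them and makes no other queries. Each regression in RA-UCB uses data of this form. The limit on samples per visit matters, since an unrestricted simulator would allow the agent to spend its whole budget on a few states.

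### 3.4 Function Classes

The agent knows classes $\mathcal F_h$ of functions with values in $[0,H-h+1]$. Each has size at most $N_{\mathcal F}$, and $\mathcal F_{H+1}=\{0\}$.

**Assumption 1.** For a known $\zeta\ge0$, every $f'\in\mathcal F_{h+1}$ has an associated $\Pi_hf'\in\mathcal F_h$ with $\|\Pi_hf'-\mathbb T_hf'\|_\infty\le\zeta$.

Lam et al. (2023) require the backup of *every* bounded function to lie in a kernel ball. For a continuous kernel on a compact domain, this implies Assumption 1 for every $\zeta>0$, by taking nets.

The *eluder dimension* of $\mathcal F_h$ at scale $\Delta$ (Russo & Van Roy, 2013) is the greatest length of a sequence $z_1,z_2,\dots$ with the following property for some $\Delta'\ge\Delta$. For each $i$, there are $f,\tilde f\in\mathcal F_h$ with $\sum_{j<i}(f-\tilde f)^2(z_j)\le\Delta'^2$ and $|f-\tilde f|(z_i)>\Delta'$.

## 4 Risk-Aware RL Algorithm with Small Batches

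We replace the risk estimate by a statistic whose expectation only needs to have the correct sign.

**Definition 1.** An *$(\epsilon,M)$-score* is a family of possibly randomized statistics $S_c(X_1,\dots,X_m)\in[-M,M]$, $c\in\mathbb R$, such that for every law $P$ on $[0,1]$,
$$\rho(P)\ge c\ \Rightarrow\ \mathbb E_PS_c\ge1,\qquad \rho(P)\le c-\epsilon\ \Rightarrow\ \mathbb E_PS_c\le-1.$$

**Lemma 1.** *There is a constant $C\ge1$ such that, for all integers $n\ge1$ and $m\ge Cn$, a score exists with $\epsilon=Cm^{-1/2}n^{-\gamma}$ and $M=e^{Cn}$.*

The construction is in Appendix A. Half of the batch locates the risk within a window of width about $\sqrt{n/m}$. The other half estimates a polynomial of degree $O(n)$ on that window. Such a polynomial resolves a fraction $1/n$ of an interval near its middle, and a fraction $1/n^2$ near an endpoint. CVaR is a maximum of expectations, so it is an endpoint of their range. This accounts for the two values of $\gamma$.

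Fix a score and put $\Delta=\max\{H\epsilon,\zeta\}$. For $f,\tilde f\in\mathcal F_h$, $f'\in\mathcal F_{h+1}$ and $z=z_h^\tau$, define
$$\chi_h^\tau(f,\tilde f)=\mathbf 1\{|f-\tilde f|(z)>3\Delta\},\qquad W_h^\tau(f,\tilde f;f')=\chi_h^\tau(f,\tilde f)\,\mathrm{sgn}\big((f-\tilde f)(z)\big)\,S_c.$$
Here $c=(\max\{f(z),\tilde f(z)\}-\Delta)/H$, and the score is applied to the $m$ numbers $(r_h(z)+V_{f'}(x'_i))/H$. Its random draws are stored and shared by both orders of the pair, so $W$ is antisymmetric in $f,\tilde f$.

The algorithm combines selection by pairwise tests (Birgé, 1983) with the optimism of GOLF (Jin et al., 2021).

---

**RA-Duel**

**Input:** the classes, a score, and $\beta=M^2\log(2HN_{\mathcal F}^2/\delta)$.

For $t=1,\dots,T$:

1. Retain the sequences $(f_1,\dots,f_H)$ that satisfy $\sum_{\tau<t}W_h^\tau(f_h,\tilde f;f_{h+1})\ge-\beta$ for all $h$ and all $\tilde f\in\mathcal F_h$.
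2. Choose a retained $f^t$ maximizing $V_{f_1}(x_1^t)$, or any sequence if none is retained.
3. Follow the greedy policy $\pi^t$ of $f^t$ and store the batches.

---

### 4.1 Main Theoretical Results

**Theorem 1.** *Let $\rho$ be a finite mixture other than the expectation. For all $m,T\ge1$,*
$$\mathcal E_\rho(m,T)=\Theta\big(m^{-1/2}L^{-3/2}\big).$$

Averaging cannot attain this rate. On Bernoulli($p$) data, the mean of any fixed $m$-sample estimate is a polynomial of degree at most $m$ in $p$, while $\mathrm{CVaR}_\alpha=(p-1+\alpha)_+/\alpha$. The best degree-$m$ uniform approximation of $|x|$ on $[-1,1]$ has error $\Theta(1/m)$ (Bernstein, 1914). So for $\alpha<1$, some $p$ has bias $\Omega(1/m)$, and this bias remains as $T\to\infty$. The optimal error in that limit is $\Theta(1/m^2)$.

**Theorem 2.** *For all $m,T\ge1$,*
$$\sup_{\rho\in\mathcal R_\kappa}\mathcal E_\rho(m,T)=\Theta\big(m^{-1/2}L^{-1/2}\big).$$

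The risk measure in this lower bound depends on $m$ and $T$ and is known to the learner. Both theorems are proved in Appendix B.

**Theorem 3.** *Let $\rho\in\mathcal R_\kappa$ and let Assumption 1 hold. Let $d\ge1$ bound the eluder dimension of each $\mathcal F_h$ at scale $Hm^{-1/2}L^{-\gamma}$. With a suitable score, RA-Duel satisfies, with probability at least $1-\delta$,*
$$\mathfrak R_T=O\Big(\sqrt d\,HT\big(Hm^{-1/2}L^{-\gamma}+\zeta\big)+dH^2\kappa^{H-1}T^{1/4}\log\frac{2HN_{\mathcal F}}{\delta}\Big).$$

**Theorem 4.** *Let $\rho$ be as in Theorem 1. For all $m,T$, there are classes with $H=2$, $|\mathcal F_1|=2$ and $|\mathcal F_2|=1$ such that every agent has*
$$\mathbb E\,\mathfrak R_T=\Omega\big(Tm^{-1/2}L^{-3/2}\big)$$
*on some two-action MDP satisfying Assumption 1 with $\zeta=0$. For the worst $\rho\in\mathcal R_\kappa$, the same holds with $L^{-1/2}$ in place of $L^{-3/2}$.*

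**Corollary 1.** *Fix $\rho$ as in Theorem 1, $H\ge2$, $N_{\mathcal F}\ge2$ and $\zeta=0$. For $m\le T$, the minimax expected regret, for the worst choice of classes, is $\Theta(Tm^{-1/2}L^{-3/2})$.*

These three results are proved in Appendix C. In the setting of the corollary, sublinear regret is possible exactly when $m\to\infty$. Batches of size $\Theta(\log T)$ give regret $\Theta(T/\log^2T)$. Regret $O(\sqrt T)$ is possible exactly when $m=\Omega(T/\log^3T)$.

## 5 Conclusion

For CVaR, pooling $T$ batches improves on a single batch by a factor of order $\min\{m,\log(eT)\}^{3/2}$. Pairwise tests attain this gain, both in estimation and in regret.

The results have three limits. RA-Duel enumerates the function classes, and we do not claim that its dependence on $H$ or $d$ is optimal. Theorem 4 concerns Bellman completeness and the batch simulator, so it does not apply under the stronger kernel assumption of Lam et al. (2023) or with unrestricted queries. Finally, $\mathcal R_\kappa$ excludes risk measures with unbounded dual densities, such as the entropic value-at-risk.

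## A Proof of Lemma 1

We use three classical facts.

- **DKW inequality** (Massart, 1990). The empirical distribution function of $s$ samples satisfies $\Pr(\|\hat F-F\|_\infty>w)\le2e^{-2sw^2}$.
- **Fejér–Korovkin kernel** (Korovkin, 1960). For each $l\ge1$, some even probability density on the circle is a trigonometric polynomial of degree $l$ and has mean cosine $\cos(\pi/(l+2))$.
- **Salem–Zygmund inequality** (1954). For independent uniform signs, $\mathbb E\|\sum_{j\le J}\pm a_j\sin(j\pi\,\cdot)\|_\infty=O\big((\log(2J)\sum_ja_j^2)^{1/2}\big)$.

**Step 1: Estimating a polynomial.** Let $\|q\|_1$ denote the sum of the absolute coefficients of $q$.

**Lemma 2.** *Suppose each function $\varphi_j$ takes values in an interval of length $2/w$, and $y_j=\mathbb E_P\varphi_j\in[-1,1]$. Let $q$ have total degree at most $D$. From $D$ blocks of at least $w^{-2}$ samples each, one can compute an unbiased estimate of $q(y)$ with second moment at most $2^D\|q\|_1^2$.*

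*Proof.* Replace the $l$-th factor of each monomial by its sample mean over block $l$. The factors of a monomial are then independent. Each has variance at most 1, and hence second moment at most 2. Minkowski's inequality finishes the proof. ∎

**Step 2: Localization.** Put $w=C_0\sqrt{n/m}$, with $C_0$ chosen below. Let $\hat P$ be the empirical law of the first $\lceil m/2\rceil$ samples, and let $\hat\rho=\rho(\hat P)$. Define
$$\psi_0(x)=1-x,\qquad\psi_j(x)=\sin(j\pi x)\quad(j\ge1),\qquad \xi_j=(\mathbb E_P\psi_j-\mathbb E_{\hat P}\psi_j)/w.$$
Let $\mathcal G$ be the event that
$$\|F_P-F_{\hat P}\|_\infty\le w,\qquad\max_{0\le j\le n}|\xi_j|\le1,\qquad\sum_{j>n}j^{-2}|\xi_j|\le1/n.$$
Hoeffding's lemma gives $\mathbb Ee^{\lambda|\xi_j|}\le2e^{\lambda^2/(mw^2)}$. By Jensen's inequality, the same bound holds for every convex combination of the $|\xi_j|$. Since $\sum_{j>n}j^{-2}\le1/n$, Chernoff's bound and DKW give
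$$\Pr(\mathcal G^c)\le(2n+6)e^{-C_0^2n/4}.\tag{2}$$

On $\mathcal G$ we have $|\hat\rho-\rho(P)|\le\kappa w$. The score outputs $2$ if $\hat\rho>c+\kappa w$, and $-2$ if $\hat\rho<c-\kappa w$. On $\mathcal G$, these outputs have the correct sign under either hypothesis in Definition 1.

Suppose now that $|\hat\rho-c|\le\kappa w$. Steps 3 and 4 use $\hat P$ and independent randomness to choose a polynomial $q$ and functions $\varphi_j$, each with values in an interval of length $2/w$, such that:

- **(a)** $\deg q\le C_1n$ and $\|q\|_1\le e^{C_1n}$, for an integer $C_1$ that does not depend on $C_0$.
- **(b)** On $\mathcal G$, the means $y_j=\mathbb E_P\varphi_j$ lie in $[-1,1]$. The average of $q(y)$ over the extra randomness is at least $2$ if $\rho(P)\ge c$, and at most $-2$ if $\rho(P)\le c-\epsilon$.

These properties suffice. If $m\ge4C_1n$ and $C_0^2\ge4C_1$, the unused samples form $C_1n$ blocks of size at least $m/(4C_1n)\ge w^{-2}$. Output the estimate from Lemma 2, clipped to $[-M,M]$ with $M=2(2e^2)^{C_1n}$. On $\mathcal G$, its conditional second moment before clipping is at most $M/2$, so clipping changes the conditional mean by at most $1/2$.

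By (2), we can choose $C_0$ so that $\Pr(\mathcal G^c)\le1/(4M)$ for all $n$. When $\rho(P)\ge c$, we then have
$$\mathbb ES_c\ge\frac32-\frac{M+3/2}{4M}\ge1.$$
The other case is symmetric. Enlarging $\epsilon$ or $M$ preserves Definition 1, so one constant $C$ serves throughout the lemma.

**Step 3: Finite mixtures.** For $b\in[0,1]^k$, let
$$u(b)=\sum_i\nu_i\big(b_i-G_P(b_i)/a_i\big),$$
and define $\hat u$ in the same way from $\hat P$. Both functions are continuous and concave, with maxima $\rho(P)$ and $\hat\rho$. The set
$$I=\{b:\hat u(b)\ge\hat\rho-2\kappa w\}$$
is convex and has positive volume. Draw $b$ uniformly from $I$, and put
$$y(b)=\frac{c-u(b)}{4\kappa w}.$$
Given $b$, this is the $P$-mean of a known function with values in an interval of length $1/(4w)$. On $\mathcal G$ we have $\|u-\hat u\|_\infty\le\kappa w$. Hence $|y|\le1$ on $I$, and $I$ contains a maximizer $b^\star$ of $u$.

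Let $r=k+2$ and $A=3^{k+3}$. With $U_{n-1}$ the Chebyshev polynomial of the second kind, define
$$R(y)=\big(U_{n-1}(\sqrt{1-y})/n\big)^{2r},\qquad q(y)=4n^{2k}(A-n^2y)R(y)-2.$$
The identity $U_{n-1}(\sqrt{1-y})^2=4^{n-1}\prod_{i=1}^{n-1}(\sin^2(i\pi/n)-y)$ proves (a). We also have
$$R\ge0\text{ on }[-1,1],\qquad R\ge3^{-r}\text{ on }[-1,n^{-2}],\qquad R(y)\le(n^2y)^{-r}\text{ on }(0,1].\tag{3}$$
For $y\le0$, these follow from $U_{n-1}\ge n$ on $[1,\infty)$. For $y=\sin^2\phi$ with $\phi\in(0,\pi/2]$, use $R=(\sin n\phi/(n\sin\phi))^{2r}$. If $\sin\phi\le1/n$, then $n\phi\le\pi/2$, so $\sin n\phi\ge(2/\pi)n\sin\phi$. Finally, $(2/\pi)^2>1/3$.

Set $\epsilon=4A\kappa w/n^2=O(m^{-1/2}n^{-3/2})$ and $Z=n^2y(b)$. If $\rho(P)\le c-\epsilon$, then $Z\ge A$ throughout $I$, so $q\le-2$.

If $\rho(P)\ge c$, then $y(b^\star)\le0$. For $\lambda\ge1$, convexity shows that contraction toward $b^\star$ by the factor $1/\lambda$ maps $I\cap\{Z\le\lambda\}$ into $I\cap\{Z\le1\}$. Writing $p_0=\Pr_b(Z\le1)$, we obtain
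$$\Pr_b(Z\le\lambda)\le\lambda^kp_0.$$
Taking $\lambda=n^2$ gives $p_0\ge n^{-2k}$. Split $\{Z>A\}$ into dyadic ranges and apply (3):
$$\begin{aligned}\mathbb E_b[(A-Z)R(y(b))]&\ge p_0\Big[(A-1)3^{-r}-\sum_{i\ge0}(2^iA)^{1-r}(2^{i+1}A)^k\Big]\\&\ge p_0\big[2-2^{k+1}/A\big]\ \ge\ n^{-2k}.\end{aligned}$$
Thus $\mathbb E_bq(y(b))\ge2$, which proves (b).

**Step 4: General $\rho\in\mathcal R_\kappa$.** The sine expansion of $\min\{b,x\}-bx$ gives
$$(b-x)_+=\sum_{j\ge0}e_j(b)\psi_j(x),\qquad e_0(b)=b,\quad e_j(b)=-\frac{2\sin(j\pi b)}{(j\pi)^2}.$$
For $y=(y_0,\dots,y_n)$, define $\Psi(y)=\Phi(G_{\hat P}+w\sum_{j\le n}y_je_j)$. Then $|\Psi(y)-\hat\rho|\le2\kappa w\|y\|_\infty$. On $\mathcal G$, the vector $\xi=(\xi_0,\dots,\xi_n)$ satisfies $|\Psi(\xi)-\rho(P)|\le\kappa w/n$.

Put $n_j=\lceil n(j+1)^{-5/4}\rceil$, so that $\sum_{j\le n}n_j\le7n$. Let $\tau_j$ be independent angles with the Fejér–Korovkin densities of degrees $n_j$, and let $\lambda_j=\mathbb E\cos\tau_j\ge1/2$. For $y\in[-1,1]^{n+1}$, set
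$$Y_j=\cos(\arccos y_j+\tau_j)/\lambda_j,\qquad p(y)=\mathbb E\,\Psi(Y).$$
In each angle $\arccos y_j$, this convolves an even function with an even trigonometric polynomial. Therefore $p$ is a polynomial of degree at most $n_j$ in $y_j$. Moreover,
$$\mathbb EY_j=y_j,\qquad|Y_j|\le2,\qquad\mathrm{Var}\,Y_j\le8(1-\lambda_j)=O(n_j^{-2}).$$
Apply symmetrization, Salem–Zygmund and Jensen's inequality on each block $2^i\le j<2^{i+1}$. On this block $\sum_jj^{-4}n_j^{-2}=O(2^{-i/2}n^{-2})$, so
$$|p(y)-\Psi(y)|\le\kappa w\,\mathbb E\Big\|\sum_{j\le n}(Y_j-y_j)e_j\Big\|_\infty=O\Big(\frac{\kappa w}{n}\Big)\Big(1+\sum_{i\ge0}\sqrt{i+1}\,2^{-i/4}\Big).$$
Hence $|p(\xi)-\rho(P)|\le\epsilon/4$ on $\mathcal G$, where $\epsilon=C_2\kappa w/n=O((mn)^{-1/2})$ and $C_2$ is absolute. Property (b) now holds with
$$q=8(p-c)/\epsilon+4,\qquad\varphi_j=(\psi_j-\mathbb E_{\hat P}\psi_j)/w.$$

For (a), note that $|p-c|\le5\kappa w$ on the cube, so $\|q\|_\infty=O(n)$ there, independently of $C_0$. Each tensor Chebyshev coefficient of $q$ has magnitude at most $2^{n+1}\|q\|_\infty$. There are at most $\prod_j(n_j+1)\le2^{7n}$ of them. The Chebyshev polynomial of degree $l$ has $\|\cdot\|_1$-norm at most $3^l$. Thus $\|q\|_1=e^{O(n)}$. ∎

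## B Proofs of Theorems 1 and 2

### B.1 Upper Bounds

Let $\hat\theta_0$ be the empirical risk of the first batch. By DKW, $|\hat\theta_0-\theta|\le2\kappa/\sqrt m$ with probability at least $1-2e^{-8}$. This proves both bounds when $L$ is below any fixed constant.

For larger $L$, apply Lemma 1 with $n=\lfloor L/(8C)\rfloor$, so that $M^2\le(eT)^{1/4}$. Output the largest
$$c\in\epsilon\mathbb Z\cap[0,\hat\theta_0+2\kappa/\sqrt m]$$
for which the sum of $S_c$ over the batches is nonnegative. Output zero if there is none.

Consider the grid point in $(\theta-\epsilon,\theta]$ and the grid points in $[\theta+\epsilon,\theta+4\kappa/\sqrt m]$. These are $O(L^\gamma)$ deterministic points. By Hoeffding's inequality, each sum has the wrong sign with probability at most $e^{-T/(2M^2)}$. Since $T\ge e^{L-1}$, the total failure probability is at most $1/8$ for large $L$. Outside these events and the failure event of $\hat\theta_0$, the error is at most $\epsilon=O(m^{-1/2}L^{-\gamma})$. ∎

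### B.2 Lower Bounds

For a sufficiently small constant $c_0$, put
$$K=\lceil L\rceil+1,\qquad N=2K,\qquad w=c_0\sqrt{K/m}\le\sqrt3\,c_0,\qquad\eta=w/N.$$

**Step 1: Even and odd points of a quadratic curve are indistinguishable.**

**Lemma 3.** *Let $(P_s)_{0\le s\le w}$ be laws with a common finite support, whose masses are polynomials of degree at most two in $s$. Suppose $|P_s/P_0-1|\le Bw$ and $Bc_0\le e^{-5/2}$. Let $Q_0$ and $Q_1$ mix the laws $P_{j\eta}^{\otimes m}$ with weights $2^{1-N}\binom Nj$, over even and odd $j\in\{0,\dots,N\}$ respectively. Then $\mathrm{TV}(Q_0^{\otimes T},Q_1^{\otimes T})\le1/4$.*

*Proof.* Write $\phi_s=P_s/P_0-1$. The density of $Q_0-Q_1$ with respect to $P_0^{\otimes m}$ is $\sum_{J\subseteq[m]}D_J$, where
$$D_J=2^{1-N}\sum_{j=0}^N(-1)^j\binom Nj\prod_{i\in J}\phi_{j\eta}(X_i).$$
The $D_J$ are orthogonal because $\mathbb E_{P_0}\phi_s=0$, and $|D_J|\le2(Bw)^{|J|}$. If $|J|<K$, the product has degree less than $N$ in $j$, so $D_J=0$. Using $\binom ml\le(em/K)^l$ for $l\ge K$, we get
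$$\mathrm{TV}(Q_0,Q_1)^2\le\sum_{l=K}^m\binom ml(Bw)^{2l}\le\sum_{l=K}^me^{-4l}.$$
If $L=m$, the sum is empty. Otherwise $K\ge\log T+2$, and $T\cdot\mathrm{TV}(Q_0,Q_1)\le2Te^{-2K}\le1/4$. ∎

Suppose such a curve also satisfies
$$\rho(P_{j\eta})=\theta_0+\Gamma\,\mathbf 1\{j\text{ odd}\},\qquad0\le j\le N.\tag{4}$$
Draw the $T$ laws independently with either the even weights or the odd weights. Every realization is a valid instance. An estimator with error less than $\Gamma/2$ with probability $3/4$ would give a test whose two error probabilities sum to at most $1/2$. Lemma 3 requires this sum to be at least $3/4$. Hence $\mathcal E_\rho(m,T)\ge\Gamma/2$.

**Step 2: The curve for Theorem 1.** Let $\alpha<1$ be the smallest level in the mixture. The function $g$ in (1) has slope $\sigma\ge0$ just left of $1-\alpha$, and slope $\sigma+\sigma'$ on $[1-\alpha,1]$, where $\sigma'>0$. Put
$$v(s)=\frac{\sigma s+\sigma's^2/(2w)}{\sigma+\sigma'}\in[0,s],$$
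and define $P_s$ as follows.

| Location | Mass |
|---|---|
| $0$ | $\alpha/2+v(s)$ |
| $1/2$ | $\alpha/2-s-v(s)$ |
| $\frac12+\frac{2i-1}{2N}$, for $i=1,\dots,K$ | $2\eta$ each |
| $1$ | $1-\alpha-w+s$ |

For small $c_0$, these are probability laws. The $K$ small masses do not depend on $s$. The other three are bounded below and vary by at most $2w$. So Lemma 3 applies, with $B$ depending only on $\alpha$.

Let $F_*$ be the distribution function of the uniform law on the $K$ small atoms. Then $1-F_{P_s}(b)$ equals $1-\alpha/2-v(s)$ on $[0,1/2)$, and equals $1-\alpha+s-wF_*(b)$ on $[1/2,1)$. Take $c_0$ small enough that no other kink of $g$ lies within $w$ of $1-\alpha$. By (1),
$$\rho(P_s)=\theta_0-\frac{\sigma+\sigma'}2v(s)+\frac{\sigma s}2+\sigma'\int_{1/2}^1(s-wF_*(b))_+\,db,$$
where $\theta_0$ does not depend on $s$.

The integral vanishes at $s=0$ and has slope $(2i-1)/(2N)$ on $(2(i-1)\eta,2i\eta)$. At $s=j\eta$ it therefore equals
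$$\frac{\eta}{4N}\big(j^2+\mathbf 1\{j\text{ odd}\}\big)=\frac{s^2}{4w}+\frac{\eta}{4N}\mathbf 1\{j\text{ odd}\}.$$
The choice of $v$ cancels the linear and quadratic terms. Thus (4) holds with
$$\Gamma=\frac{\sigma'w}{4N^2}=\Omega\big(m^{-1/2}L^{-3/2}\big).$$

**Step 3: The curve for Theorem 2.** Take $c_0$ so that $w\le1/100$, and put $\lambda=\min\{1,\kappa-1\}$. Let $\rho_j$ be given by (1) with
$$g_j(u)=u-\lambda\min\Big\{u,\ 1-u,\ \tfrac38-\tfrac14\big|u-\tfrac12-2j\eta\big|\Big\}.$$
Each $g_j$ is convex, fixes $0$ and $1$, and has slopes in $[0,\kappa]$. So the minimum $\rho$ of the $\rho_j$ over even $j\in\{0,\dots,N\}$ belongs to $\mathcal R_\kappa$.

Let $P_s$ place masses $\frac14+s,\ \frac14-3s,\ \frac14+3s,\ \frac14-s$ on $0,\frac13,\frac23,1$. Lemma 3 applies with $B=12$. The three tail probabilities are $\frac34-s$, $\frac12+2s$ and $\frac14-s$. At these points, the minimum in $g_j$ equals $\frac14+s$, $\frac38-\frac12|s-j\eta|$ and $\frac14-s$, respectively. Therefore
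$$\rho_j(P_s)=\tfrac12-\tfrac{7\lambda}{24}+\tfrac\lambda6|s-j\eta|.$$
This gives (4) with $\Gamma=\lambda\eta/6=\Omega(m^{-1/2}L^{-1/2})$. ∎

## C Proofs of the Regret Bounds

### C.1 Proof of Theorem 3

Let $C$ be the constant in Lemma 1. If $m<C$, the bound holds for every agent because $\mathfrak R_T\le HT$. Otherwise take $n=\max\{1,\lfloor L/(8C)\rfloor\}$. Then $M^2=O(T^{1/4})$ and $m^{-1/2}L^{-\gamma}\le\epsilon=O(m^{-1/2}L^{-\gamma})$.

**Step 1: The correct backup passes its tests.** Fix $h,f',\tilde f$, and let $f=\Pi_hf'$. Condition on the history up to the choice of $z=z_h^\tau$.

- If $f(z)>\tilde f(z)+3\Delta$, then $\mathbb T_hf'(z)\ge f(z)-\Delta=Hc$.
- If $\tilde f(z)>f(z)+3\Delta$, then $\mathbb T_hf'(z)<\tilde f(z)-2\Delta\le H(c-\epsilon)$.

The rescaled batch has risk $\mathbb T_hf'(z)/H$. So $W=W_h^\tau(f,\tilde f;f')$ has conditional mean at least $\chi=\chi_h^\tau(f,\tilde f)$, and $|W|\le M\chi$. By Hoeffding's lemma, $\exp(M^{-2}\sum_\tau(\chi/2-W))$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta/2$,
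$$\sum_{\tau<t}W_h^\tau(\Pi_hf',\tilde f;f')\ge\frac12\sum_{\tau<t}\chi_h^\tau(\Pi_hf',\tilde f)-\beta\quad\text{for all }t,h,f',\tilde f.\tag{5}$$

Assume (5). The sequence defined by $f_h^\star=\Pi_hf_{h+1}^\star$ is always retained. Since $\mathbb T_h$ is nonexpansive in the supremum norm, $\|f_1^\star-Q_1^\star\|_\infty\le H\Delta$. Hence
$$V_1^\star(x_1^t)\le V_{f_1^t}(x_1^t)+H\Delta.\tag{6}$$
The function $f_h^t$ passed its test against $\Pi_hf_{h+1}^t$. Antisymmetry and (5) therefore give
$$\sum_{\tau<t}\chi_h^\tau(f_h^t,\Pi_hf_{h+1}^t)\le4\beta.\tag{7}$$

**Step 2: Large errors are rarely visited.** Define
$$\mathcal B_h^t=\{z:|f_h^t-\Pi_hf_{h+1}^t|(z)>3\sqrt d\,\Delta\}.$$
Fix $h$, and form a graph on the episodes with $z_h^t\in\mathcal B_h^t$. Join $\tau<t$ when $\chi_h^\tau(f_h^t,\Pi_hf_{h+1}^t)=1$. By (7), greedy coloring uses at most $4\beta+1$ colors. Any $d+1$ episodes of one color would form an eluder sequence with $\Delta'=3\sqrt d\,\Delta$. So the graph has at most $d(4\beta+1)$ vertices.

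Let $p_h^t$ be the probability that $z_h^t\in\mathcal B_h^t$, given the earlier episodes and $x_1^t$. A Bernoulli variable $Y$ with mean $p$ satisfies $\mathbb Ee^{p/2-Y}\le1$. Applying Ville's inequality again, outside a further event of probability $\delta/2$ we have
$$\sum_tp_h^t\le2d(4\beta+1)+2\log(2H/\delta)\le12d\beta\quad\text{for all }h.\tag{8}$$

**Step 3: Propagating the errors.** Put $\omega=(3\sqrt d+1)\Delta$. Pointwise,
$$f_h^t-\mathbb T_hf_{h+1}^t\le\omega+H\mathbf 1_{\mathcal B_h^t}.$$
Define $U_{H+1}=0$ and, with $z=(x,\pi_h^t(x))$,
$$U_h(x)=H\mathbf 1_{\mathcal B_h^t}(z)+\kappa\,\mathbb E_{x'\sim\mathbb P_h(\cdot\mid z)}U_{h+1}(x').$$
Backward induction, using monotonicity, translation invariance and property 2 of Section 2, gives
$$V_{f_h^t}-V_h^{\pi^t}\le(H-h+1)\omega+U_h.$$
Moreover, $U_1(x_1^t)=H\sum_h\kappa^{h-1}p_h^t$. Combining this with (6) and (8) yields
$$\mathfrak R_T\le5\sqrt d\,HT\Delta+12dH^2\kappa^{H-1}\beta.$$
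Substituting $\Delta$ and $\beta$ proves the theorem. ∎

### C.2 Proof of Theorem 4

Take the appropriate curve from Appendix B.2, satisfying (4). The MDP has two layers. Each episode starts at a new first-layer state, where both actions have reward zero. The second-layer states are numbers in $[0,1]$, and the reward at such a state equals that number.

The *safe* action leads deterministically to $\theta_0+\Gamma/2$. The *risky* action in episode $t$ has transition law $P_{j_t\eta}$. The indices $j_t$ are drawn in advance and independently, either all with the even weights or all with the odd weights of Lemma 3.

Let $\mathcal F_2$ contain only the reward function. Let $\mathcal F_1$ contain the two functions that give the safe action value $\theta_0+\Gamma/2$ and the risky action value $\theta_0$ or $\theta_0+\Gamma$. By (4), every realization satisfies Assumption 1 with $\zeta=0$.

Reveal all $T$ risky batches in advance, which can only help the agent. By Lemma 3, in each episode the probabilities of a wrong action under the two hypotheses sum to at least $3/4$. A wrong action costs $\Gamma/2$. The expected regret, averaged over the hypotheses and the indices, is thus at least $3T\Gamma/16$. Some fixed instance attains at least this average. ∎

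### C.3 Proof of Corollary 1

A pair of functions can serve at only one position of an eluder sequence, so we may take $d=N_{\mathcal F}^2$. Apply Theorem 3 with $\delta=1/(2T)$. The failure event contributes at most $H$ to the expected regret. For $m\le T$, this contribution and the term $O(T^{1/4}\log(eT))$ are both $O(Tm^{-1/2}L^{-3/2})$. The lower bound is Theorem 4, with zero-reward steps appended when $H>2$. ∎
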